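# On the Necessity of the Lazy Training Criterion for Tame Models at Gaussian Initialization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chizat, Oyallon and Bach gave a small-Hessian criterion for a model to train like its linearization, and observed that it is only sufficient. We prove a converse for gradient flow on the square loss, with a fixed number of outputs, a fixed horizon, a standard Gaussian initialization and an output scale α ≥ 1. It applies to *tame* sequences of models, whose derivatives obey dimension-free Hilbert–Schmidt bounds near the initialization. Examples are bounded-degree polynomials with bounded second moments, and smooth fixed-depth networks with bounded width ratios. For tame models, the rescaled linearization error vanishes if and only if the Hessian at initialization vanishes, and if and only if the tangent kernel becomes deterministic. We also bound the rescaled error on the parameters from below in terms of the mean Hessian norm κ. It is at least exp(−C/κ²) for every model whose first four derivatives are bounded in Hilbert–Schmidt norm, and at least cκ^q for every normalized polynomial model of degree q. Both bounds are independent of the number of parameters, and both are attained up to the constants.

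## 1 Introduction

Lazy training [1] is the regime in which a nonlinear model follows its linearization at the initial point, and so acts as a kernel method with the tangent kernel [2]. The usual way to prove it is to bound the second derivative of the model. We ask whether a randomly initialized model can be lazy for some other reason.

### 1.1 The criterion and the errors it controls

Let $h:\mathbb R^p\to\mathbb R^n$ be smooth, with tangent kernel $\Sigma=Dh\,Dh^\top$. For an initialization $w_0$, a scale $\alpha\ge1$ and $\beta\in\{0,1\}$, put
$$h^\alpha(w)=\beta h(w_0)+\alpha\,(h(w)-h(w_0)).$$
The case $\beta=0$ is the centered and rescaled model of [1]. The case $\alpha=\beta=1$ is $h$ itself.

Let $w(t)$ be the gradient flow of $\frac1{2\alpha^2}\|h^\alpha(w)-y^\star\|^2$ from $w_0$, and let $y(t)=h^\alpha(w(t))$. Replacing $h$ by its linearization at $w_0$ defines $\bar w(t)$ and $\bar y(t)$. By [1, Thm. 2.2], the rescaled errors
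$$e_{\rm par}(t)=\alpha^2(w(t)-\bar w(t)),\qquad e_{\rm out}(t)=\alpha\,(y(t)-\bar y(t))$$
stay bounded on finite time intervals as $\alpha\to\infty$. The criterion proposed in [1] for $h$ to be lazy is
$$\kappa_h(w_0)=\|h(w_0)-y^\star\|\,\frac{\|D^2h(w_0)\|}{\|Dh(w_0)\|^2}\ll1.\tag{1}$$
Norms without a subscript are Euclidean or operator norms.

### 1.2 Can a model be lazy without meeting the criterion?

**A local computation.** For $n=1$, the first nonzero time derivative of $e_{\rm out}$ involves the Hessian only through $\nabla^2h[\nabla h,\nabla h]$. This number can vanish while the Hessian is large. For instance, $h(w)=w_1+w_2^2/2$ started at $0$ follows its linearization exactly. A converse must therefore use the randomness of $w_0$.

**Earlier work.** Liu, Zhu and Belkin [3] derive constancy of the kernel from a Hessian that is small on a ball. They also show that a kernel that is exactly constant on all of parameter space forces linearity, and that nonlinear output layers or bottlenecks can destroy constancy. Boix-Adserà and Littwin [4] find the optimal worst-case dependence on $\alpha$ and on the horizon. Their lower bound comes from a chosen one-parameter model, so it leaves open whether other models do much better.

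Some models do. For networks of width $m$, the kernel varies by order $1/m$, although the Hessian has size about $m^{-1/2}$ [5, 6]. Shem-Ur and Oz [7] characterize linearization through contractions of higher derivatives with gradients. Hanin and Nica [8] show that, in ReLU networks of comparable depth and width, the kernel is both random and moving. We know of no earlier result deducing a small Hessian from approximate laziness without specifying the architecture.

### 1.3 Content and contributions

- In Section 2.2 we show that, for tame models at Gaussian initialization, the rates $1/\alpha$ and $1/\alpha^2$ of [1] can be improved exactly when $\|D^2h(w_0)\|\to0$.
- In Section 2.3 we give lower bounds that hold for every model in two classes. For the error on the parameters, they are sharp in each class.
- In Section 3 we construct the extremal models and test the assumptions.

Proofs are in the appendices.

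## 2 Lower Bounds for Lazy Training Dynamics

### 2.1 Theoretical setting

From now on $w_0$ has the standard Gaussian law $\gamma$. We consider sequences of $C^\infty$ models $h_m:\mathbb R^{p_m}\to\mathbb R^n$, with $n$ fixed and $p_m$ arbitrary, and we omit the index $m$. The Hilbert–Schmidt norm $\|\cdot\|_{\rm HS}$ of a tensor is the Euclidean norm of its entries.

**Definition 2.1.** The sequence is *tame* if for all $k\ge0$, $\ell\ge1$ and $R>0$,
$$\sup_m\ \mathbb E\sup_{\|w-w_0\|\le R}\|D^kh(w)\|_{\rm HS}^\ell<\infty.$$

Nothing is required to be small. Appendix A checks that the following are tame.

- Polynomial models of bounded degree with $\mathbb E\|h(w_0)\|^2$ bounded.
- Networks $z_1=W_1x/\sqrt{m_0}$, $z_{j+1}=W_{j+1}\sigma(z_j)/\sqrt{m_j}$ of fixed depth and output size, evaluated on a fixed number of inputs with $\|x\|\le C\sqrt{m_0}$. Here each derivative of $\sigma$ of order at least one is bounded (tanh, softplus, GELU), and $m_{j+1}\le Cm_j$ for $j\ge1$.
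- Fixed smooth functions of finitely many tame models, provided their derivatives grow at most polynomially. Products and softmax gates are examples.

The class thus contains both lazy and non-lazy models.

### 2.2 A general converse

**Theorem 2.2 (Characterization of lazy training).** *Let $h$ be tame. Fix $T>0$, $\beta\in\{0,1\}$, a nonempty open set $\mathcal Y\subset\mathbb R^n$ and any scales $\alpha=\alpha_m\ge1$. The following are equivalent, all limits being in probability.*

- *(a) For each $y^\star\in\mathcal Y$, $\ \sup_{t\le T}\|e_{\rm out}(t)\|\to0$.*
- *(b) For each $y^\star\in\mathcal Y$, $\ \sup_{t\le T}\|e_{\rm par}(t)\|\to0$.*
- *(c) For each $y^\star\in\mathcal Y$, $\ \alpha\sup_{t\le T}\|\Sigma(w(t))-\Sigma(w_0)\|\to0$.*
- *(d) $\Sigma(w_0)-\mathbb E\,\Sigma(w_0)\to0$.*
- *(e) $\|D^2h(w_0)\|\to0$.*

Three consequences are worth stating.

- Take $\alpha=\beta=1$, and suppose that the initial residual and $\|Dh(w_0)\|$ stay away from zero in probability. Then (e) is exactly criterion (1), which is therefore necessary and sufficient.
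- The tangent kernel is asymptotically constant in time if and only if it is asymptotically independent of the random seed.
- Conditions (d) and (e) do not involve $T$ or $\mathcal Y$. Laziness for a short time and a small open set of targets implies laziness for every fixed horizon and target.

The main step is (a)⇒(e). Condition (a) forces each output $f$ to solve the infinity-Laplace equation $\nabla^2f[\nabla f,\nabla f]=0$ approximately at typical points. Exact smooth solutions of this equation are rigid, by work of Aronsson in the plane [9] and the maximum principle estimates of Evans [10].

The difficulty is that a maximum principle uses the equation at extremal points, which need not be typical in high dimension. We replace it by a discrete ascent, reminiscent of tug-of-war [11], and prove that the ascent visits only typical points.

**Corollary 2.3 (Laziness and Gaussian outputs).** *If a tame sequence satisfies (a)–(e), then every subsequential limit in law of $h(w_0)$ is Gaussian, possibly degenerate. For tame polynomial models of bounded degree, the converse also holds.*

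The link between (e) and Gaussian limits is Chatterjee's second-order Poincaré inequality [12]. Its converse within a fixed Wiener chaos appears in [13]. What Theorem 2.2 adds is the link with training: a tame model with a non-Gaussian limit at initialization cannot be lazy at scale $\alpha=1$.

### 2.3 Quantitative bounds

We now consider a single smooth model, with $\beta=0$ and any $\alpha\ge1$. Define
$$\kappa=\mathbb E\|D^2h(w_0)\|,\qquad \mathcal E_{\rm par}=\sup_{\|y^\star\|\le1}\mathbb E\sup_{t\le1}\|e_{\rm par}(t)\|,$$
and define $\mathcal E_{\rm out}$ in the same way. We assume $\kappa>0$, that is, $h$ is not affine.

**Theorem 2.4 (Bounded derivatives).** *If $\|D^kh(w)\|_{\rm HS}\le M$ for all $w$ and $1\le k\le4$, then*
$$\mathcal E_{\rm par}\ge\exp(-C/\kappa^2),$$
*where $C$ depends only on $M$ and $n$.*

**Theorem 2.5 (Polynomial models).** *Let $h$ be a polynomial map of degree at most $q$, where $q\ge2$, with $\mathbb E\|Dh(w_0)\|_{\rm HS}^2\le1$. Then*
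$$c\,\kappa^{q}\le\mathcal E_{\rm par}\le C\kappa,\qquad c\,\kappa^{3q-3}\le\mathcal E_{\rm out}\le C\kappa,$$
*where $c,C>0$ depend only on $q$ and $n$.*

Section 3.1 shows that all these bounds on $\mathcal E_{\rm par}$ are sharp. For $\mathcal E_{\rm out}$, the lower bound is sharp when $q=2$. For $q\ge3$ we only know that the best exponent lies between $q$ and $3q-3$.

**Homogeneous models.** Suppose in addition that $h$ is $q$-homogeneous and that $\mathbb E\|Dh(w_0)\|^2_{\rm HS}=1$. Euler's identity $D^2h(w)[w]=(q-1)Dh(w)$ and (P2) of Appendix A.2 give $\kappa\ge c/\sqrt p$. Hence $\mathcal E_{\rm par}\ge c\,p^{-q/2}$, whatever the architecture.

## 3 Examples

The computations use equations (3) of Appendix B.1.

### 3.1 Extremal models

Here $n=1$ and $\varepsilon\to0$.

**Distance to a remote point.** On $\mathbb R^2$, let $h(w)=\psi(\|w-z\|)$ with $\|z\|=1/\varepsilon$. Here $\psi$ is smooth, constant near $0$, and satisfies $\psi(s)=s$ for $s\ge1$. The derivatives of $h$ are bounded uniformly in $\varepsilon$, and $\kappa\asymp\varepsilon$.

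If $\|w_0-z\|\ge2$ and $|y^\star|\le1$, then up to time $1$ the flow stays on a segment where $\nabla h$ is constant, so both errors vanish. The complementary event has probability at most $e^{-(1/\varepsilon-2)^2/2}$, and on it the errors are bounded. Thus $\mathcal E_{\rm par},\mathcal E_{\rm out}\le\exp(-c/\kappa^2)$, which matches Theorem 2.4.

**Its Taylor polynomial.** Let $P$ be the degree-$q$ Taylor polynomial at $0$ of $\sqrt{(1+w_1)^2+w_2^2}-1$, and let $h(w)=P(\varepsilon w)/(2\varepsilon)$. Again $\kappa\asymp\varepsilon$. All monomials of $\|\nabla P\|^2-1$ have degree at least $q$, so
$$\|\nabla^2h\,\nabla h\|=\tfrac12\big\|\nabla\|\nabla h\|^2\big\|\le C\varepsilon^q(1+\|w\|)^{2q}.$$
By (3), both errors are $O(\kappa^q)$. For $q=2$ we have $\nabla^2h[\nabla h,\nabla h]=\varepsilon^3w_2^2/8$, which gives $\mathcal E_{\rm out}=O(\kappa^3)$.

**Curvature along the gradient.** For $h(w)=(w+\varepsilon w^2)/2$ on $\mathbb R$, both errors are of order $\kappa=\varepsilon$. The lower bound is Step 3 of Appendix B.6 with $Q=1$.

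### 3.2 Role of the assumptions

**Smallness on a ball is not necessary.** Let $\psi\ne0$ be smooth and supported in $[0,1]$, and let
$$h(w)=w_1+\sum_{j=2}^m\psi\big(w_j-\sqrt{2\log m}-1\big).$$
At any point of $B(w_0,R)$, the number of active terms is at most $4R^2$ plus the number of coordinates of $w_0$ above $\sqrt{2\log m}+\frac12$. The latter is binomial with vanishing mean, so $h$ is tame and (e) holds. Yet, with probability tending to one, $B(w_0,3)$ contains a point where $\|D^2h\|=\max|\psi''|$. Laziness is thus characterized by the pointwise criterion of [1], and not by its version on balls.

**Operator norms do not suffice in Definition 2.1.** Let $z(v)=\eta\sqrt{2/m}\sum_{j\le m}\sin(v_j/\eta)$ with $\eta=1/\log m$. At initialization, $z\to0$ and $\|\nabla z\|\to1$. Moreover $\|\nabla z\|^2\le2$ everywhere, and each higher derivative tends to zero uniformly in operator norm.

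The model $h(u,v)=z(u)+z(v)^2/2$ therefore has $\|D^2h(w_0)\|\to1$. For $\alpha=1$, training gives $|\frac d{dt}z(v)|\le2|y-y^\star|\,|z(v)|$. So $z(v)$ remains $o(1)$, the differential of $h$ is asymptotically constant, and (a)–(c) hold.

**One target does not suffice.** Let $h(\theta,v)$ be the rotation of $v\in\mathbb R^2$ by the angle $\theta$. For $\alpha=\beta=1$ and $y^\star=0$, both flows equal $(\theta_0,e^{-t}v_0)$, although (e) fails. This tame model also has an exactly Gaussian output, so the converse in Corollary 2.3 does not extend to all tame models.

**Small scales behave differently.** Center $h(w)=w_1+\varepsilon\sin w_2$ and take $\alpha=\varepsilon^2$ and $y^\star=1$. The kernel lies in $[1,1+\varepsilon^2]$, so $y-\bar y\to0$. However, the quantity (1) for $h^\alpha$ is of order $1/\varepsilon$.

## 4 Discussion

For tame models at Gaussian initialization and scales $\alpha\ge1$, cancellations in the dynamics cannot replace a small Hessian. They can reduce the error on the parameters from $\kappa$ to $\kappa^q$ for normalized polynomials, or to $\exp(-\Theta(\kappa^{-2}))$ under uniform derivative bounds, and no further. Our results do not cover ReLU activations, growing depth, or a growing number of samples.

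# Supplementary material

## A Tame models

### A.1 Calculus

Definition 2.1 extends to tensor fields. By the Leibniz rule and Hölder's inequality, tameness is preserved by sums, by differentiation, and by products or contractions of two fields. By the chain rule, it is preserved by applying a fixed smooth function with polynomially growing derivatives to finitely many scalar fields.

Write $\|P\|_{L^2}^2=\mathbb E\|P(w_0)\|^2_{\rm HS}$ and $L=\Delta-w\cdot\nabla$. Expanding in Hermite polynomials and using Cauchy–Schwarz gives
$$\|LP\|_{L^2}^2=\|\nabla P\|_{L^2}^2+\|\nabla^2P\|_{L^2}^2,\qquad\|\nabla P\|_{L^2}^2\le\|P\|_{L^2}\|LP\|_{L^2}.\tag{2}$$

Call a tame field *negligible* if $\|P(w_0)\|_{\rm HS}\to0$ in probability, or equivalently in every $L^\ell$. A product or contraction of a negligible field with a tame field is negligible. By (2), derivatives of negligible fields are negligible.

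### A.2 Polynomials

Let $P$ be a polynomial of degree at most $d$. In (P2) and (P3) it takes values in any finite-dimensional normed space, and $1\le\ell<\infty$.

- **(P1)** For tensor fields, $\|\nabla P\|_{L^2}\le\sqrt d\,\|P\|_{L^2}$, by the Hermite expansion.
- **(P2)** $(\mathbb E\|P\|^\ell)^{1/\ell}\le C(d,\ell)\,\mathbb E\|P\|$; see [14].
- **(P3)** $(\mathbb E\|DP\|^\ell)^{1/\ell}\le (d/c_\ell)(\mathbb E\|P\|^\ell)^{1/\ell}$, where $c_\ell$ is the $L^\ell$ norm of a standard normal variable.

We prove (P3) by the Maurey–Pisier rotation argument; compare [15]. For independent $w,w'\sim\gamma$, the map $\theta\mapsto P(w\cos\theta+w'\sin\theta)$ is a trigonometric polynomial of degree at most $d$. Riesz's interpolation formula writes its derivative at $0$ as a combination of its values, with weights of total absolute value $d$. Hence $\mathbb E\|DP(w)w'\|^\ell\le d^\ell\,\mathbb E\|P\|^\ell$. Given $w$, choose a unit vector $v$ attaining $\|DP(w)\|$. Conditioning on $\langle w',v\rangle$ and using Jensen's inequality gives $\mathbb E_{w'}\|DP(w)w'\|^\ell\ge c_\ell^\ell\|DP(w)\|^\ell$. This proves (P3).

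Taylor's formula at $w_0$, with (P1) and (P2), shows that polynomials of bounded degree and bounded $L^2$ norm are tame.

### A.3 Networks

For a vector-valued map $\psi$, let $|\psi|_k=\sup_{\|u\|=1}\|D^k\langle u,\psi\rangle\|_{\rm HS}$. This is the operator norm of $D^k\psi$ on the Hilbert tensor power of the input space. Faà di Bruno's formula therefore gives
$$|\chi\circ\psi|_k\le\sum_\pi|\chi|_{|\pi|}\prod_{b\in\pi}|\psi|_{|b|},$$
where $\pi$ ranges over the partitions of $\{1,\dots,k\}$.

For $k\ge1$, the map $(w,z)\mapsto(w,\sigma(z))$ has $|\cdot|_k\le1+\|\sigma^{(k)}\|_\infty$. The map $(w,z)\mapsto(w,W_{j+1}z/\sqrt{m_j})$ has $|\cdot|_1\le1+(\|W_{j+1}\|+\|z\|)/\sqrt{m_j}$ and $|\cdot|_2=\sqrt2$, and its higher derivatives vanish. Since $m_{j+1}\le Cm_j$, the supremum of $\|W_{j+1}\|/\sqrt{m_j}$ on $B(w_0,R)$ has bounded moments.

We show by induction that the suprema on $B(w_0,R)$ of $|z_j|_k$, for $k\ge1$, and of $\|z_j\|/\sqrt{m_j}$ have bounded moments. This is clear for the linear map $z_1$. Given the claim for $z_j$, the estimates above bound $|z_{j+1}|_k$. At $w_0$, the entries of $z_{j+1}$ are conditionally Gaussian with variance $\|\sigma(z_j)\|^2/m_j$. The bound on $|z_{j+1}|_1$ then controls $\|z_{j+1}\|/\sqrt{m_{j+1}}$ on the whole ball. The last layer has fixed size, so the network is tame.

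## B Proofs of the theoretical results

For a scalar function $f$, we write
$$g=\nabla f,\quad S=\nabla^2f,\quad K=\|g\|^2,\quad N=Sg=\tfrac12\nabla K,\quad\Gamma=\langle g,N\rangle,\quad X=g\cdot\nabla.$$
The matrix $\nabla N$ is symmetric. We have $Xg=N$ and the Riccati identity $XS=\nabla N-S^2$.

### B.1 The beginning of training

Let $\rho=y^\star-\beta h(w_0)$, $r=y-y^\star$, $J=Dh(w_0)$ and $A(t)=\alpha(Dh(w(t))-J)$. Then $r(0)=-\rho$, and the chain rule gives
$$\begin{aligned}
&w'=-\alpha^{-1}Dh(w)^\top r,\qquad r'=-\Sigma(w)r,\qquad A'=-D^2h(w)[Dh(w)^\top r],\\
&\alpha(\Sigma(w)-JJ^\top)=A\,Dh(w)^\top+JA^\top,\\
&e_{\rm out}'=-JJ^\top e_{\rm out}-\alpha(\Sigma(w)-JJ^\top)r,\qquad e_{\rm par}'=-A^\top r-J^\top e_{\rm out}.
\end{aligned}\tag{3}$$
Energy dissipation gives $\|r(t)\|\le\|\rho\|$ and $\|w(t)-w_0\|\le\sqrt t\,\|\rho\|/\alpha$. In particular, the flow exists for all times.

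**Lemma B.1.** *Let $f=\langle\rho,h\rangle$, with $\rho$ held fixed. Then*
$$e_{\rm par}''(0)=N(w_0),\qquad\langle\rho,e_{\rm out}''(0)\rangle=2\Gamma(w_0).$$
*Suppose that $\|\rho\|\le M$ and that the first three derivatives of $h$ are bounded by $M$ on $B(w_0,\sqrt T\|\rho\|)$. Then both errors satisfy $\sup_{t\le T}\|e(t)\|\ge c(M,T)\|e''(0)\|^3$.*

*Proof.* The identities follow from (3), since $A(0)=0$ and $e(0)=e'(0)=0$. Because $\alpha\ge1$, equations (3) bound $A,A',A''$, and then the first three derivatives of $e$, in terms of $M$ and $T$. Taylor's formula gives $\|e''(0)\|\le2s^{-2}\|e(s)\|+Cs$ for $0<s\le T$. Take $s=\|e''(0)\|/C'$, with $C'\ge2C$ large enough that $s\le T$. ∎

### B.2 Short steps preserve typicality

Let $u_1,\dots,u_d$ be smooth vector fields on $\mathbb R^p$. Call $w$ *admissible* if $\|u_j\|\le\frac12$ and $\|Du_j\|_{\rm HS}\le\frac12$ on $B(w,1)$ for all $j$. A *chain* is a sequence of moves $w\mapsto w+u_j(w)$, each made from an admissible point. The next lemma is a local, finite-dimensional form of Ramer's quasi-invariance theorem [16].

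**Lemma B.2.** *For a Borel set $E$, the probability that some chain of at most $k$ moves from $w_0$ ends in $E$ is at most $4(k+1)d^k\gamma(E)^{2^{-k}}$.*

*Proof.* Fix $u=u_j$ and let $\Omega$ be the admissible set. Both maps $\mathrm{Id}\pm u$ are injective on $\Omega$. Indeed, two points with the same image are within distance $1$, and $u$ is $\frac12$-Lipschitz on the segment joining them. The Jacobians of these maps with respect to $\gamma$ are
$$\Lambda_\pm=|\det(\mathrm{Id}\pm Du)|\exp\big(\mp\langle w,u\rangle-\|u\|^2/2\big).$$
The complex eigenvalues of $Du$ satisfy $\sum_i|\lambda_i|^2\le\|Du\|_{\rm HS}^2\le\frac14$. Hence, on $\Omega$,
$$\Lambda_+\Lambda_-\ge e^{-1/4}\prod_i(1-|\lambda_i|^2)\ge\tfrac34e^{-1/4}\ge\tfrac12.$$
For $\Omega'=\Omega\cap(\mathrm{Id}+u)^{-1}(E)$, Cauchy–Schwarz and a change of variables give
$$\tfrac12\gamma(\Omega')^2\le\int_{\Omega'}\Lambda_+\,d\gamma\int_{\Omega'}\Lambda_-\,d\gamma\le\gamma(E).$$
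So $\gamma(\Omega')\le2\gamma(E)^{1/2}$. Iterate this bound and sum over the sequences of moves. ∎

The bound does not depend on $p$. For fixed $d$ and $k$, chains therefore avoid any sequence of sets of vanishing measure, with probability tending to one.

### B.3 A Liouville theorem in probability

**Proposition B.3.** *If $f$ is tame and $\Gamma$ is negligible, then $\|S(w_0)\|\to0$ in probability.*

*Proof.* Write $\equiv$ for equality up to a negligible field. Let $\mathcal G(R,M)$ be the event that $\|D^kf\|_{\rm HS}\le M$ on $B(w_0,R+1)$ for $1\le k\le5$. For fixed $R$, its probability tends to one as $M\to\infty$, uniformly in $m$.

**Step 1: a differential inequality.** This computation is of the type used by Evans [10]. Put $V=\|N\|^2$ and
$$\mathcal A\phi=X^2\phi+N\cdot\nabla\phi=\nabla^2\phi[g,g]+2N\cdot\nabla\phi.$$
Since $\nabla\Gamma=SN+XN$, we have $XN\equiv-SN$, and so $XV\equiv-2\langle N,SN\rangle$. The Riccati identity gives
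$$X\langle N,SN\rangle\equiv-3\|SN\|^2+\tfrac12N\cdot\nabla V.$$
Therefore $\mathcal AV\equiv6\|SN\|^2$. We also have $XK=2\Gamma\equiv0$ and $N\cdot\nabla K=2V$. For $U=V/(1+K)^2$, it follows that
$$\mathcal AU\equiv\frac{6\|SN\|^2}{(1+K)^2}-\frac{4V^2}{(1+K)^3}.$$
Finally, $V=\langle g,SN\rangle$ implies $V^2\le K\|SN\|^2$. Thus there is a negligible $Z$ such that, everywhere,
$$\mathcal AU\ge2(1+K)U^2-|Z|.\tag{4}$$

**Step 2: $N$ is negligible.** Fix $\varepsilon>0$ and let $R=12/\sqrt\varepsilon$. On the open ball of radius $R$ around $w_0$, define
$$b(w)=\frac{144R^2}{(R^2-\|w-w_0\|^2)^2},\qquad\Psi=U-b.$$
Direct differentiation gives $b(w_0)=\varepsilon$, $\|\nabla b\|\le b^{3/2}/3$ and $\|\nabla^2b\|\le b^2/6$. Since $\|N\|=(1+K)\sqrt U$, we get $\mathcal Ab\le(1+K)U^2$ wherever $b\le U$. By (4),
$$\mathcal A\Psi\ge\varepsilon^2-|Z|\quad\text{on }\{\Psi\ge\varepsilon\}.$$

Work on $\mathcal G(R,M)$, with constants depending only on $M$ and $\varepsilon$. There $U\le C_1$ on the ball. So $\{\Psi\ge\varepsilon\}$ stays at a fixed distance from the boundary, and $\Psi$ has three bounded derivatives on a fixed neighborhood of this set.

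Consider the two moves $T_\pm w=w\pm\eta g+\eta^2N$. If $\eta=\eta(M,\varepsilon)$ is small, all points of the ball are admissible. At any point with $\Psi\ge\varepsilon$ and $|Z|\le\varepsilon^2/2$, Taylor's formula then gives
$$\frac{\Psi(T_+w)+\Psi(T_-w)}2-\Psi(w)\ge\frac{\eta^2}2\mathcal A\Psi(w)-C\eta^3\ge\frac{\eta^2\varepsilon^2}8.$$

Suppose that $U(w_0)\ge2\varepsilon$, and always take the move with the larger value of $\Psi$. Since $\Psi\le C_1$, this chain must enter $\{|Z|>\varepsilon^2/2\}$ within $\lceil8C_1/(\eta\varepsilon)^2\rceil$ moves. By Lemma B.2, the probability of this tends to zero. Hence
$$\limsup_m\mathbb P(U(w_0)\ge2\varepsilon)\le\sup_m\mathbb P(\mathcal G(R,M)^c).$$
Letting $M\to\infty$ shows that $U$ is negligible, and therefore so is $N$.

**Step 3: the Hessian vanishes.** Now $\nabla N$ is negligible, and so is $K-\mathbb EK$ by the Gaussian Poincaré inequality. Fix $\varepsilon>0$ and let $G^2=1+\sup_m\mathbb EK$. The set
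$$E=\{K>G^2\}\cup\{\|\nabla N\|>\varepsilon^2/4\}$$
has vanishing measure.

Take $R=(3/\varepsilon+1)G$ and work on $\mathcal G(R,M)$ with $M\ge1$. Use the moves $T_\pm w=w\pm\eta g$, where $\eta M\le\frac12$ and $\eta M^3\le\varepsilon^2/4$. All points of $B(w_0,R)$ are admissible, and on this ball
$$\|S(T_\pm w)-S\mp\eta(\nabla N-S^2)\|\le\eta^2M^3.$$
Let $\mu=\|S\|$, and suppose that $w\notin E$ and $\mu(w)\ge\varepsilon$. Testing against an eigenvector of $S$ with eigenvalue $\pm\mu$ shows that one of the two moves raises $\mu$ to at least $\mu+\eta\mu^2/2$. This move lowers $1/\mu$ by at least $\eta/3$ and has length at most $\eta G$.

If $\mu(w_0)\ge\varepsilon$, then $\lceil3/(\varepsilon\eta)\rceil$ such moves would stay in $B(w_0,R)$ and make $1/\mu\le0$, which is impossible. So the chain enters $E$ first. We conclude by Lemma B.2 as in Step 2. ∎

### B.4 Proofs of Theorem 2.2 and Corollary 2.3

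**Each of (a)–(d) implies (e).** By Proposition B.3, it suffices to show that $\Gamma$ is negligible for each coordinate $f=h_i$.

Assume (a). By Lemma B.1 and tameness, the quantity $\Gamma(w_0)$ associated with $\langle\rho,h\rangle$ tends to zero in probability for every $y^\star\in\mathcal Y$. As a function of $y^\star$, it is a polynomial of degree at most three. Its coefficients are fixed linear combinations of its values at finitely many points of $\mathcal Y$, so they tend to zero as well. The coefficient of $(y_i^\star)^3$ is $\Gamma(w_0)$ for $f=h_i$.

Under (b), the same argument with a quadratic polynomial shows that $N$ is negligible, and hence so is $\Gamma$. Condition (c) implies (a) by (3). Under (d), $K-\mathbb EK$ is negligible, hence so are its gradient $2N$ and $\Gamma$.

**(e) implies (a)–(d).** The field $\nabla\Sigma_{ij}=\nabla^2h_i\nabla h_j+\nabla^2h_j\nabla h_i$ is negligible, so Poincaré's inequality gives (d). For (a)–(c), by (3) it suffices to prove that $\sup_{t\le T}\|D^2h(w(t))\|\to0$ in probability.

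Outside an event of arbitrarily small probability, $\|\rho\|\le R_0$ and the first three derivatives of $h$ have Hilbert–Schmidt norm at most $M$ on $B(w_0,R_0\sqrt T+2)$. The flow solves $w'=Dh(w)^\top v(t)$, where $v=-r/\alpha$ is bounded by $R_0$ and is $M^2R_0$-Lipschitz.

Apply Euler's scheme with a small step $\eta$, rounding $v$ to a fixed finite $\eta$-net of the ball of radius $R_0$ in $\mathbb R^n$. By Grönwall's lemma, the iterates $\hat w_j$ stay within $C\eta$ of the flow, with $C=C(M,R_0,T)$. They form a chain for the finitely many fields $\eta Dh^\top v$, with $v$ in the net. Lemma B.2 and (e) give $\max_j\|D^2h(\hat w_j)\|\to0$ in probability on this event. Since $D^2h$ is $M$-Lipschitz on the ball and $\eta$ is arbitrary, the claim follows. ∎

**Proof of Corollary 2.3.** Pass to a subsequence along which $h(w_0)$ converges in law. By tameness, all its moments converge. For $f=\langle v,h\rangle$, the inequality of [12] bounds the total variation distance between $f(w_0)$ and the Gaussian law with the same mean and variance by
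$$2\sqrt5\,(\mathbb E\|g\|^4)^{1/4}(\mathbb E\|S\|^4)^{1/4}/\operatorname{Var}f.$$
Under (e), either this bound or the variance tends to zero. So every projection of the limit is Gaussian.

Conversely, let $h$ have degree at most $q$, and suppose that $f=h_i$ has a Gaussian limit of variance $s^2$ along the subsequence. Applying (P3) twice,
$$\limsup\mathbb E\|S\|\le q^2c_\ell^{-2}\lim\,(\mathbb E|f-\mathbb Ef|^\ell)^{1/\ell}=q^2s/c_\ell.$$
The right-hand side tends to zero as $\ell\to\infty$. By tightness, every subsequence has a further subsequence of this kind, so (e) holds. ∎

### B.5 Proof of Theorem 2.4

Choose a coordinate $f=h_i$ with $\varepsilon:=\mathbb E\|S\|\ge\kappa/n$. Since $\|S\|\le M$, we have $\varepsilon\le M$ and $\mathbb P(\|S\|\ge\varepsilon/2)\ge\varepsilon/(2M)$. Let $\lambda$ be the largest eigenvalue of $-S$. Replacing $f$ by $-f$ leaves $N$ unchanged, so we may assume that $\mathbb P(\lambda\ge\varepsilon/2)\ge\varepsilon/(4M)$. By (2), $\mathbb E(Lf)^2\le2M^2$. Hence the set
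$$\Omega=\{\lambda\ge\varepsilon/2,\ |Lf|\le4M^{3/2}\varepsilon^{-1/2}\}$$
has measure at least $\varepsilon/(8M)$. Let $\Phi_t$ be the flow of $g$, and put $W=\|\nabla N\|+\frac12|LK|$ and $t_\ast=4/\varepsilon$.

**Step 1.** Along $\Phi_t$, the Riccati identity gives $\lambda'\ge\lambda^2-W$ almost everywhere. Suppose that $w\in\Omega$ and $\int_0^{t_\ast}W(\Phi_tw)\,dt<\varepsilon/4$. Then $\lambda(t)\ge\varepsilon/4+\int_0^t\lambda^2$, which forces blow-up by time $t_\ast$ and contradicts $|\lambda|\le M$. So for each $w\in\Omega$ there is a first time $\tau(w)\le t_\ast$ at which $\int_0^\tau W(\Phi_tw)\,dt=\varepsilon/4$.

**Step 2.** Bochner's identity reads $X(Lf)=\frac12LK-\|S\|_{\rm HS}^2-K$. For $w\in\Omega$ and $t\le\tau(w)$, it yields
$$Lf(\Phi_tw)\ge-4M^{3/2}\varepsilon^{-1/2}-\varepsilon/4-2M^2t.$$
The Jacobian of $\Phi_t$ with respect to $\gamma$ is $\exp\int_0^tLf(\Phi_sw)\,ds$. At these points it is therefore at least $e^{-C/\varepsilon^2}$. Changing variables,
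$$\frac\varepsilon4\,\gamma(\Omega)=\int_0^{t_\ast}\!\!\int_\Omega\mathbf 1_{t\le\tau}\,W(\Phi_tw)\,d\gamma\,dt\le t_\ast\,e^{C/\varepsilon^2}\,\mathbb EW.$$

**Step 3.** The fields $N$, $\nabla N$ and $\nabla^2N$ are bounded in Hilbert–Schmidt norm. By (2),
$$\mathbb EW\le C(\|N\|_{L^2}+\|\nabla N\|_{L^2})\le C'\|N\|_{L^2}^{1/2}.$$
With Step 2, this gives $\|N\|_{L^2}\ge e^{-C''/\kappa^2}$. Apply Lemma B.1 with $y^\star$ equal to the $i$-th basis vector to obtain $\mathcal E_{\rm par}\ge c\,\mathbb E\|N\|^3\ge c\|N\|_{L^2}^3$. Since $\kappa\le M$, the constant $c$ can be absorbed in the exponent. ∎

### B.6 Proof of Theorem 2.5

Constants depend only on $q$ and $n$. Let $\nu=\max_{k\ge2}\|D^kh(w_0)\|$. By (P1)–(P3), we have $\kappa\le\sqrt q$ and $(\mathbb E\nu^\ell)^{1/\ell}\le C_\ell\kappa$.

For $t\le1$, the flow stays in $B(w_0,1/\alpha)$, where $\|D^2h\|\le C\nu$. Equations (3) then bound both errors by $C\nu(1+\|J\|+\nu)^2$. Hölder's inequality gives the upper bounds.

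For the lower bounds, choose $f=h_i$ with $\mathbb E\|S\|\ge\kappa/n$, and let $y^\star$ be the $i$-th basis vector.

**Step 1: $\|N\|_{L^2}\ge c\kappa^q$.** For polynomial fields of bounded degree, write $P\simeq P'$ if $\|P-P'\|_{L^2}\le C\|N\|_{L^2}$. By (P1) and (P2), this relation is preserved by differentiation and by contraction with derivatives of $f$. In particular, $Xg\simeq0$ and $XS\simeq-S^2$.

Let $S_j$ be the matrix obtained by contracting $D^{j+2}f$ with $j$ copies of $g$. Then $XS_j\simeq S_{j+1}$ and $X(S^{j+1})\simeq-(j+1)S^{j+2}$. By induction,
$$S_j\simeq(-1)^jj!\,S^{j+1}.$$
Since $f$ has degree at most $q$, we have $S_{q-1}=0$, and so $S^q\simeq0$. As $S$ is symmetric, $(\kappa/n)^q\le\mathbb E\|S\|^q\le\|S^q\|_{L^2}\le C\|N\|_{L^2}$.

**Step 2: $\|\Gamma\|_{L^2}\ge c\kappa^{3q-3}$.** Split $f(w_0+v)-f(w_0)=\sum_{k=1}^qP_k(v)$ into homogeneous parts, and let $a_k=\max_{\|v\|=1}|P_k(v)|$. By (P2) and the Paley–Zygmund and Markov inequalities, there is an event of probability at least $c$ on which $a_2\ge\varepsilon:=\kappa/(4n)$ and every $a_k$ is at most a constant $M$. Work on this event.

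Fix a large constant $\theta$. For $j\ne k$, the radii $R$ at which two nonzero terms $a_jR^j$ and $a_kR^k$ differ by a factor less than $\theta$ form an open interval. Its endpoints have ratio at most $\theta^2$. So one of the radii $R=(2M/\varepsilon)\theta^{2l}$, $0\le l\le q^2$, avoids all these intervals. At that radius, one term $a_kR^k$ is at least $\theta$ times every other term. Moreover $k\ge2$, because $a_2R^2>a_1R$.

By polarization, the polynomial $\sum_jP_j(Rv)/(a_kR^k)$ differs from $P_k/a_k$ by at most $C/\theta$ in $C^2$ operator norm on the unit ball. Let $v$ be a unit vector with $|P_k(v)|=a_k$. The gradient of $P_k/a_k$ at $v$ is $\pm kv$, so its infinity-Laplacian at $v$ has absolute value $k^3(k-1)\ge8$. For $\theta$ large enough, undoing the scaling gives
$$|\Gamma(w_0+Rv)|\ge(a_kR^k)^3R^{-4}\ge\varepsilon^3R^2.$$
The polynomial $\Gamma$ has degree at most $3q-4$. Chebyshev's growth bound on the line through $w_0$ in the direction $v$ yields
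$$\sup_{B(w_0,1)}|\Gamma|\ge\varepsilon^3R^2(2R)^{4-3q}\ge c\,\varepsilon^{3q-3}.$$
By Taylor's formula and (P1), the expectation of the left-hand side is at most $C\|\Gamma\|_{L^2}$. This proves the claim.

**Step 3: from derivatives to paths.** Fix an integer $Q\ge1$. We show that $\|N\|_{L^2}\ge c\kappa^Q$ implies $\mathcal E_{\rm par}\ge c'\kappa^Q$, and likewise for $\Gamma$ and $\mathcal E_{\rm out}$. Let $e$ be the relevant error. By Lemma B.1, (P2) and the Paley–Zygmund and Markov inequalities, there is an event of probability bounded below on which
$$\|e''(0)\|\ge c\kappa^Q/2,\qquad\|J\|\le M,\qquad\nu\le M\kappa.$$
If $\kappa$ exceeds a fixed positive constant, the last assertion of Lemma B.1 finishes the proof. So assume that $\kappa$ is small.

In the variable $u=\alpha(w-w_0)$, the model reads $Ju+sH(u)$ with $s=\nu/\alpha$. Here $H$ is a polynomial whose derivatives at $0$ have norm at most one. Keep $H$ fixed and treat $s$ as a parameter. Let $\xi(t,s)$ be the parameter $u$, or the output, along the gradient flow of $\frac12\|Ju+sH(u)-y^\star\|^2$ from $0$. Then $e(t)=\alpha(\xi(t,s)-\xi(t,0))$.

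For $t\le1$ these flows stay in the unit ball, so their mixed derivatives in $(t,s)$ are bounded independently of $p$. Expanding to order $Q$ in $s$ gives, in $C^2([0,1])$,
$$e=\pi+O(\alpha s^{Q+1})=\pi+O(\kappa^{Q+1}).$$
The $j$-th Taylor coefficient $u_j$ of $u$ solves $u_j'=-J^\top Ju_j+F_j$, where $F_j$ is a polynomial of bounded degree in $u_0,\dots,u_{j-1}$. The matrix $J^\top J$ has at most $n+1$ distinct eigenvalues, all in $[0,M^2]$. By induction, $\pi$ is a combination, with vector coefficients, of at most $C$ functions $t^ke^{-\lambda t}$ with $0\le k,\lambda\le C$.

Each scalar projection of $\pi$ therefore solves a monic linear differential equation with bounded constant coefficients and of a fixed order, which we may take to be at least three. By compactness of the sets of such equations and of normalized initial data, $\|\pi''(0)\|\le C\sup_{t\le1}\|\pi(t)\|$. Consequently,
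$$c\kappa^Q/2\le C\sup_{t\le1}\|e(t)\|+C\kappa^{Q+1}.$$
For small $\kappa$ the last term is absorbed in the left-hand side. Taking expectations, with $Q=q$ for the parameters and $Q=3q-3$ for the outputs, completes the proof. ∎
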